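\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Optimal Weights and the Referendum Paradox\\
for Weakly Coupled Mean-Field Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The council weights in a two-tier voting system are called optimal if they
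minimise the democracy deficit, the mean square distance between the council vote and the
popular vote. We ask how often a council with these weights, deciding by simple weighted
majority, reaches the same decision as a referendum. The voters follow a mean-field model
with $M$ groups in the weak coupling regime, and the population tends to infinity.

\noindent We show that the worst case of the probability of agreement, taken over all such
coupling matrices, is of exact order $1/\sqrt{M}$. The probability is always at least
$1/(200\sqrt{M})$. Conversely, for any relative group sizes, there is a coupling matrix for
which the optimal weights are all positive and yet contradict the referendum with
probability $1-O(1/\sqrt{M})$. In the same model, other positive weights agree with the
referendum with probability $1-O(1/\sqrt{M})$. For suitable group sizes, these other weights
are those of Penrose's square root law.
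\end{abstract}

Keywords: two-tier voting systems, mean-field models, democracy deficit, optimal voting
weights, referendum paradox

2020 Mathematics Subject Classification: 91B12, 91B14, 82B20, 60G15

\section{Introduction}

In a two-tier voting system, $M$ groups of voters each instruct one delegate by majority
vote, and the delegates then take a weighted vote in a council. The council may adopt a
proposal which most voters oppose, or reject one which most of them support. This event is
known as the referendum paradox. The present article is about how frequent it can be when
the weights have been chosen optimally.

The theory of these weights starts with Penrose \cite{Penrose}, who recommended weights
proportional to the square roots of the populations. Felsenthal and Machover \cite{FM}
obtained a square root rule for independent voters by comparing the council with a
referendum. Kirsch \cite{Kirsch} minimised the expected square of the difference between the
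council vote and the popular vote, the \emph{democracy deficit}, and allowed the voters of a
group to be correlated. Correlation between groups was studied in \cite{KL,KT-CBM}.

Our starting point is the article \cite{KT} of Kirsch and Toth on the mean-field model (MFM)
with interacting groups. They show that the limiting optimal weights are unique under weak
coupling, and they calculate them for three families of coupling matrices, which they call
the friendly, the hostile, and the split world. They argue that a minimal deficit makes the
council follow the popular vote in sign as well as in magnitude, so that their criterion
asks for more than agreement of the two decisions (see \cite[Section 2.2]{KT} and the
introduction of \cite{KT-CBM}). They leave the probability of a contrary decision as a
subject for later work.

That probability has a literature of its own. It has been evaluated for prescribed weights
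and particular voting models by May \cite{May}, by Feix, Lepelley, Merlin, and Rouet
\cite{FLMR}, and by Kaniovski and Zaigraev \cite{KZ}, among others. For independent voters
in many large groups of equal size, it is about one in five. In learning theory, it is known
that a linear predictor which minimises a convex loss may predict signs badly \cite{LS,BLSS}.
The examples there use specially designed distributions. If any distribution of votes is
allowed, three groups already suffice to make the optimal council wrong almost always
(Remark \ref{rem:general}). The weakly coupled MFM offers much less freedom, since its voting
margins are asymptotically Gaussian. We know of no earlier determination of the worst case
for this model.

We prove that, in the large population limit, the smallest possible probability of agreement
between the optimally weighted council and the referendum under weak coupling is
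\[
\text{of exact order }\ \frac{1}{\sqrt{M}}.
\]
So the optimal weights do carry a guarantee about the decision, valid for every weak
coupling. This guarantee is far below the value $1/2$ achieved by tossing a coin, and only
its constant can be improved. In the example which shows this, all optimal weights are
positive, and the same delegates would almost always reproduce the referendum if they were
given different positive weights.

Section \ref{sec:def} contains the definitions. The lower bounds are stated in Section
\ref{sec:lower} and the example in Section \ref{sec:example}. Section \ref{sec:concl} is a
conclusion. The proofs are collected in the Appendix.

\section{Basic Concepts}\label{sec:def}

The framework is that of \cite{KT}.

\subsection{The Setting}

Group $\lambda\in\{1,\ldots,M\}$ has $N_\lambda$ voters, each of whom votes $+1$ or $-1$, and
$N=N_1+\cdots+N_M$. All limits in $N$ are taken with $M$ fixed and
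$N_\lambda/N\to\alpha_\lambda>0$. The numbers $\alpha_\lambda$ are the \emph{relative group
sizes}. The sum of the votes in group $\lambda$ is its \emph{voting margin} $S_\lambda$, and
$S:=\sum_\lambda S_\lambda$ is the popular vote.

Put $\chi(x):=1$ for $x>0$ and $\chi(x):=-1$ for $x\leq0$. The delegate of group $\lambda$
votes $\chi_\lambda:=\chi(S_\lambda)$. For weights $w\in\IR^M$, the \emph{council vote} is
$\sum_\lambda w_\lambda\chi_\lambda$. The council uses the quota $1/2$, so it accepts a
proposal exactly when this sum is positive.

\subsection{Mean-Field Model}

\begin{defn}
Let $\bJ$ be a symmetric positive semi-definite $M\times M$ matrix. In the MFM with
\emph{coupling matrix} $\bJ$, the probability of a voting configuration in $\{-1,1\}^N$ is
proportional to
\[
\exp\Bigg(\frac12\sum_{\lambda,\nu=1}^M J_{\lambda\nu}
\frac{S_\lambda}{\sqrt{N_\lambda}}\frac{S_\nu}{\sqrt{N_\nu}}\Bigg).
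\]
The model is in the \emph{weak coupling regime} if $\bI-\bJ$ is positive definite.
\end{defn}

\subsection{Democracy Deficit and Agreement Probability}

\begin{defn}
The \emph{democracy deficit} and the \emph{agreement probability} of $w\in\IR^M$ are
\[
\Delta_N(w):=\IE\Big[\Big(S-\sum_\lambda w_\lambda\chi_\lambda\Big)^2\Big],\qquad
\cA_N(w):=\IP\Big(\chi\Big(\sum_\lambda w_\lambda\chi_\lambda\Big)=\chi(S)\Big).
\]
The \emph{optimal weights} $w^N$ are the minimiser of $\Delta_N$ over $\IR^M$.
\end{defn}

The minimiser is unique because every value of $(\chi_1,\ldots,\chi_M)$ has positive
probability. For a model in the weak coupling regime, we set
\[
a:=\liminf_{N\to\infty}\cA_N(w^N),\qquad
\delta:=\lim_{N\to\infty}\frac{\Delta_N(w^N)}{\IE(S^2)},\qquad
t_\lambda:=\lim_{N\to\infty}\operatorname{Corr}(S_\lambda,S).
\]
The two limits exist by Lemma \ref{lem:limit}. We call $\delta\in[0,1]$ the \emph{relative
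deficit}, and we call a group \emph{contrarian} if $t_\lambda<0$.

\section{Lower Bounds for the Weak Coupling Regime}\label{sec:lower}

We begin with two elementary situations in which the optimal weights behave as intended.

\begin{prop}\label{prop:easy}
Let the model be in the weak coupling regime.
\begin{enumerate}
\item We have $a\geq1-2\delta^{1/3}$.
\item If no group is contrarian and the optimal weights are non-negative for all large $N$,
then $a\geq1/2$.
\end{enumerate}
\end{prop}

\begin{proof}
See Section \ref{app:easy}.
\end{proof}

The second statement covers the friendly world of \cite{KT}, where the optimal weights are
positive and no correlation is negative. The first is informative only if the minimal
deficit is small. The next theorem needs neither assumption.

\begin{thm}\label{thm:lower}
For every $M$, all relative group sizes, and every coupling matrix in the weak coupling
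regime,
\begin{equation}\label{eq:two}
a\geq\frac{1-\delta}{1024},\qquad a\geq\frac{1}{81}\max_\lambda|t_\lambda|,
\end{equation}
and
\begin{equation}\label{eq:main}
a\geq\frac{1}{200\sqrt{M}}.
\end{equation}
\end{thm}

\begin{proof}
See Section \ref{app:lower}.
\end{proof}

We have not tried to optimise the constants. The square root in \eqref{eq:main} comes from
two opposing requirements. By \eqref{eq:two}, a small value of $a$ forces every
$|t_\lambda|$ to be at most of order $a$. But a council which is nearly always wrong detects
the sign of $S$ with great accuracy, and this needs $\sum_\lambda|t_\lambda|$ to be at least
of order $1/a$. Both can hold only if $M$ is at least of order $1/a^2$.

\begin{rem}\label{rem:general}
No bound like \eqref{eq:main} holds for arbitrary symmetric distributions of the votes. Take
three groups of odd size $n$. Let the vector of margins be $\pm(1,1,-1)$ with probability
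$1-3\varepsilon$, and let it be $\pm(n,-n,n)$, $\pm(-n,n,n)$, $\pm(1,1,1)$ with probability
$\varepsilon$ each, the sign being fair. The council votes in these four cases (taken with
the plus sign) are subject only to the relation $V_1+V_2+V_3=V_4$. Minimising the deficit
gives $V_1=1-(2n-2)\varepsilon/(3-8\varepsilon)$, which is negative for large $n$. The
agreement probability is then at most $3\varepsilon$.
\end{rem}

\section{A Contrarian World}\label{sec:example}

Our second theorem says that \eqref{eq:main} has the correct order.

\begin{thm}\label{thm:example}
There is an absolute constant $C$ such that for every $M$ there are weights
$w'\in(0,\infty)^M$ with the following property. For any relative group sizes, there is a
positive definite coupling matrix in the weak coupling regime for which
\begin{enumerate}
\item all optimal weights $w^N_\lambda$ are positive for large $N$,
\item $\displaystyle\limsup_{N\to\infty}\cA_N(w^N)\leq C/\sqrt{M}$,
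\item $\displaystyle\liminf_{N\to\infty}\cA_N(w')\geq1-C/\sqrt{M}$.
\end{enumerate}
\end{thm}

\begin{proof}
See Sections \ref{app:real} to \ref{app:end}.
\end{proof}

The groups may, for instance, all have the same size. Since $w'$ does not depend on the
sizes, we may also take $\alpha_\lambda$ proportional to $(w'_\lambda)^2$, which gives

\begin{cor}\label{cor:penrose}
For every $M$, there are relative group sizes and a coupling matrix in the weak coupling
regime such that, as $N\to\infty$, the square root weights $\sqrt{\alpha_\lambda}$ agree with
the referendum with probability at least $1-C/\sqrt M$, while the optimal weights contradict
it with probability at least $1-C/\sqrt M$.
\end{cor}

The model has three kinds of groups. Nearly all of the optimal weight goes to $O(\log M)$
pairs of \emph{rivals}. The two members of a pair have practically the same weight and
almost always vote against each other. The rare occasions on which they vote alike carry
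information about $S$, and this is why the quadratic criterion favours them.

At all other times the rivals cancel, and the decision falls to a bloc of \emph{contrarian}
groups with very small weights. Each of these has only a slight negative correlation with
$S$. Their votes are arranged so that the influences unrelated to $S$ cancel almost exactly
in the weighted sum, and what remains has the sign of $-S$. A bloc of \emph{loyal} groups is
built in the same way with the opposite sign. It would decide correctly, but its optimal
weights are smaller still. The weights $w'$ hand the decision to this bloc.

Some features of the example are forced. Given positive weights, Proposition \ref{prop:easy}
shows that contrarian groups are necessary. By \eqref{eq:two}, the relative deficit must be
$1-O(1/\sqrt M)$. Thus no weights reproduce $S$ well in mean square in this model, although
$w'$ reproduces its sign very well. We also note that the coupling matrix is tailored to $M$
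and to the group sizes, and that we make no claim about its distance from the boundary of the
weak coupling regime.

\section{Conclusion}\label{sec:concl}

We determined, up to a constant factor, what minimising the democracy deficit guarantees
about the decisions of a council representing $M$ large, weakly coupled groups. The
guaranteed probability of agreement with a referendum is of order $1/\sqrt M$. The order
stays the same if we admit only groups of equal size and only models whose optimal weights
are positive.

The formulas for the optimal weights in \cite{KT} are not affected by this. Our example
limits their interpretation. For general weak coupling, a minimal deficit does not imply
frequent agreement, and the difference in agreement probability between the optimal weights
and other positive weights can be arbitrarily close to $1$. Someone who wishes to rely on the
deficit criterion should therefore also check a condition such as those in Proposition
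\ref{prop:easy}. The best constants, and the worst case under critical or strong coupling,
are not determined here.

\appendix
\section{Appendix}

\subsection{The Large Population Limit}\label{app:limit}

A \emph{Gaussian system} consists of unit vectors $e,u_1,\ldots,u_M$ in a Euclidean space,
no two of the $u_\lambda$ being parallel (that is, equal up to sign). With a standard normal
vector $G$, we set
\[
X:=\ip{e}{G},\qquad \xi_\lambda:=\sgn\ip{u_\lambda}{G},\qquad t_\lambda:=\ip{e}{u_\lambda}.
\]
The $\xi_\lambda$ are linearly independent in $L^2$, because $\xi_\lambda$ is the only one of
them which jumps at a generic point of the hyperplane $u_\lambda^\perp$. Hence the orthogonal
projection of $X$ onto their span is $V=\sum_\lambda w_\lambda\xi_\lambda$ for a unique
vector $w$, the \emph{optimal weights} of the system. For unit vectors $u,u'$, we have the
classical identities
\begin{equation}\label{eq:sheppard}
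\IE\big(\sgn\ip uG\,\sgn\ip{u'}G\big)=\frac2\pi\arcsin\ip u{u'},\qquad
\IE\big(\ip uG\,\sgn\ip{u'}G\big)=\sqrt{\frac2\pi}\,\ip u{u'}.
\end{equation}
The equations $\IE(X\xi_\lambda)=\IE(V\xi_\lambda)$, which characterise $w$, therefore read
\begin{equation}\label{eq:normal}
t_\lambda=\sqrt{\frac2\pi}\,\sum_{\nu=1}^Mw_\nu\arcsin\ip{u_\lambda}{u_\nu},\qquad
\lambda=1,\ldots,M.
\end{equation}

Given an MFM in the weak coupling regime, let $Y$ be a centred normal vector with covariance
matrix $(\bI-\bJ)^{-1}$, and let $\sigma^2>0$ be the variance of
$\sum_\lambda\sqrt{\alpha_\lambda}\,Y_\lambda$. Writing $Y$ as a linear image of $G$, we
obtain the \emph{Gaussian system of the model}, in which $\xi_\lambda=\sgn Y_\lambda$ and
$X=\sigma^{-1}\sum_\lambda\sqrt{\alpha_\lambda}\,Y_\lambda$. The central limit theorem behind
the next lemma is known \cite{FC,KT-CW}. We include a proof because we also need second
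moments.

\begin{lem}\label{lem:limit}
In the weak coupling regime, $Y^N:=(S_\lambda/\sqrt{N_\lambda})_\lambda$ converges to $Y$ in
distribution, and $|Y^N|^2$ is uniformly integrable. Consequently,
$(\chi_1,\ldots,\chi_M,S/(\sigma\sqrt N))$ converges in distribution to $(\xi,X)$, we have
$w^N/(\sigma\sqrt N)\to w$ and $\delta=\IE(X-V)^2=1-\IE V^2$, and the two definitions of
$t_\lambda$ coincide.
\end{lem}

\begin{proof}
Let $\IE_0$ refer to independent fair votes. Under this measure, $Y^N$ converges to a
standard normal vector. If $Z$ is standard normal and $0\leq\theta<1$, then
$\cosh x\leq\exp(x^2/2)$ gives
\[
\IE_0\exp\big(\theta(Y^N_\lambda)^2/2\big)
=\IE\cosh^{N_\lambda}\big(\sqrt{\theta/N_\lambda}\,Z\big)\leq(1-\theta)^{-1/2}.
\]
Choose $\theta$ larger than all eigenvalues of $\bJ$. It follows that
$\varphi(Y^N)\exp(\frac12\ip{Y^N}{\bJ Y^N})$ is uniformly integrable under $\IE_0$ for every
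continuous $\varphi$ of polynomial growth. Dividing by the case $\varphi=1$, we obtain
$\IE\varphi(Y^N)\to\IE\varphi(Y)$. This proves the first sentence. Since $Y_\lambda\neq0$
almost surely, the joint distribution and the second moments of $Y^N$, the $\chi_\lambda$,
and $S/(\sigma\sqrt N)$ converge. The limit of the matrix $(\IE\chi_\lambda\chi_\nu)$ is
invertible, and the remaining statements follow.
\end{proof}

The optimal council applies the rule $s\mapsto\chi(\ip{w^N}{s})$ on $\{-1,1\}^M$, and there
are only finitely many such rules. Passing to a subsequence along which the rule is constant
and $\cA_N(w^N)\to a$, we find $D:\{-1,1\}^M\to\{-1,1\}$ with
\begin{equation}\label{eq:D}
a=\IP\big(D(\xi)=\sgn X\big),\qquad D(\xi)=\sgn V\ \text{ whenever }V\neq0.
\end{equation}
In particular, $\IP(VX>0)\leq a$.

We write $G^*:=G-2Xe$ for the reflection of $G$ in $e^\perp$ and $\xi^*$ for the
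corresponding votes. The vector $G^*$ is standard normal, and $\ip e{G^*}=-X$.

\subsection{Proof of Proposition \ref{prop:easy}}\label{app:easy}

If $D(\xi)\neq\sgn X$, then $VX\leq0$, and so $|X-V|\geq|X|$. Hence, for every $x>0$,
\[
1-a\leq\IP(|X|\leq x)+\IP(|X-V|>x)\leq x+\delta/x^2.
\]
We have $\delta>0$, as $V$ takes finitely many values. The choice $x=\delta^{1/3}$ proves the
first statement.

Under the assumptions of the second statement, $D$ is non-decreasing in each argument and all
$t_\lambda\geq0$. So $D(\xi)\geq D(\xi^*)$ if $X>0$, and $D(\xi)\leq D(\xi^*)$ if $X<0$. The
events $\{D(\xi)=-\sgn X\}$ and $\{D(\xi^*)=\sgn X\}$ are thus disjoint. Each has probability
$1-a$, which gives $a\geq1/2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

As $V$ is a projection of $X$, we have $\IE(VX)=\IE V^2$. The main step is to replace $X$ by
its sign in this identity at the cost of a constant factor. We use the power series of the
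arcsine, a device familiar from work on Grothendieck's inequality (see
\cite{Nesterov,BOV}).

\begin{lem}\label{lem:sign}
In every Gaussian system, $\IE(V\sgn X)\geq\frac1{32}\,\IE V^2$.
\end{lem}

\begin{proof}
With $d_n:=4^{-n}\binom{2n}{n}$ and $\beta_n:=d_n/(2n+1)$, we have for $|z|\leq1$
\[
\arcsin z=\sum_{n\geq0}\beta_nz^{2n+1},\qquad
(\arcsin z)^2=\sum_{n\geq0}\frac{z^{2n+2}}{(2n+1)(n+1)d_n}.
\]
Wallis' inequality $d_n^2\geq1/(\pi(n+1))$ shows that
$\sum_{j+k=n}\beta_j\beta_k\leq\pi\beta_n$. Since $\beta_0=1$, we obtain
\begin{equation}\label{eq:beta}
\sum_{j\geq1}\beta_j=\frac\pi2-1,\qquad
\sum_{j,k\geq1,\ j+k=n}\beta_j\beta_k\leq(\pi-2)\beta_n\quad(n\geq1).
\end{equation}

Define the tensors $T_k:=\sum_\lambda w_\lambda u_\lambda^{\otimes(2k+1)}$, and let $\tau_k$
be the Euclidean norm of $T_k$. The $\tau_k$ are bounded, so all series below converge
absolutely. By \eqref{eq:sheppard},
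\[
Q:=\sum_{k\geq0}\beta_k\tau_k^2=\frac\pi2\,\IE V^2,\qquad
\IE(V\sgn X)=\frac2\pi\sum_{j\geq0}\beta_j\mu_j,\quad\text{where }
\mu_j:=\sum_\lambda w_\lambda t_\lambda^{2j+1}.
\]
Multiply \eqref{eq:normal} by $w_\lambda t_\lambda^{2j}$ and sum over $\lambda$. This gives
\[
\mu_j=\sqrt{\frac2\pi}\,\sum_{k\geq0}\beta_k\,\ip{T_{j+k}}{T_k\otimes e^{\otimes2j}}.
\]
In particular, $\mu_0=\sqrt{2/\pi}\,Q$. Applying the Cauchy--Schwarz inequality for $j\geq1$,
we get
\[
\IE(V\sgn X)\geq\Big(\frac2\pi\Big)^{3/2}(Q-R),\qquad
R:=\sum_{j\geq1}\sum_{k\geq0}\beta_j\beta_k\tau_{j+k}\tau_k.
\]
For $k=0$, we use $\tau_j\tau_0\leq\frac3{20}\tau_j^2+\frac53\tau_0^2$, and for $k\geq1$, we
use $\tau_{j+k}\tau_k\leq\frac13\tau_{j+k}^2+\frac34\tau_k^2$. Then \eqref{eq:beta} yields
\[
R\leq\frac53\Big(\frac\pi2-1\Big)\tau_0^2
+\Big[\frac3{20}+\frac{\pi-2}3+\frac34\Big(\frac\pi2-1\Big)\Big]\sum_{n\geq1}\beta_n\tau_n^2.
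\]
The two coefficients are $0.951\ldots$ and $0.958\ldots$, so $R\leq\frac{24}{25}Q$. Therefore
$\IE(V\sgn X)\geq\frac1{25}\sqrt{2/\pi}\;\IE V^2\geq\frac1{32}\IE V^2$.
\end{proof}

We now prove \eqref{eq:two}. Put $\eta^2:=\IE V^2=1-\delta$ and
$L:=\IE\big(|V|\,\mathbf 1_{\{VX>0\}}\big)$. By Lemma \ref{lem:sign}, the Cauchy--Schwarz
inequality, and $\IP(VX>0)\leq a$,
\[
\frac{\eta^2}{32}\leq\IE(V\sgn X)\leq L\leq\eta\sqrt a.
\]
Hence $\eta\leq32\sqrt a$, which is the first inequality. Moreover,
$\IE|V|=2L-\IE(V\sgn X)\leq2L\leq64a$, and so
\[
|t_\lambda|=\sqrt{\pi/2}\;|\IE(V\xi_\lambda)|\leq64\sqrt{\pi/2}\;a\leq81a.
\]

To prove \eqref{eq:main}, suppose that $a\leq\bar a:=1/(200\sqrt M)$. Then
$|t_\lambda|\leq81\bar a\leq1/2$ for all $\lambda$. Set $x:=6\bar a$ and
$q:=\IP(|X|\leq x)$. As $x\leq1$, we have $q\geq2x/3=4\bar a$.

By \eqref{eq:D}, outside an event of probability at most $2\bar a\leq q/2$, we have both
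$D(\xi)=-\sgn X$ and $D(\xi^*)=\sgn X$. In that case $\xi_\lambda\neq\xi_\lambda^*$ for some
$\lambda$, which implies $|\ip{u_\lambda}{G-Xe}|\leq|t_\lambda X|$. The variable
$\ip{u_\lambda}{G-Xe}$ is independent of $X$. It is normal with variance
$1-t_\lambda^2\geq3/4$, so its density is at most $1/2$. It follows that
\[
q\leq\frac q2+q\,x\sum_\lambda|t_\lambda|\leq q\Big(\frac12+486M\bar a^2\Big)<q.
\]
This contradiction completes the proof. \qed

\subsection{From Gaussian Systems to Coupling Matrices}\label{app:real}

The next lemma reduces Theorem \ref{thm:example} to the construction of a Gaussian system.

\begin{lem}\label{lem:real}
Consider a Gaussian system whose optimal weights are positive and in which
$e=\sum_\lambda q_\lambda u_\lambda$ with all $q_\lambda\geq0$. Let $w'\in\IR^M$,
$V':=\sum_\lambda w'_\lambda\xi_\lambda$, and $\gamma>0$. Then, for any relative group sizes,
there is a positive definite coupling matrix in the weak coupling regime whose optimal
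weights are positive for large $N$ and for which
\[
\limsup_{N\to\infty}\cA_N(w^N)\leq1-\IP(VX<0)+\gamma,\qquad
\liminf_{N\to\infty}\cA_N(w')\geq\IP(V'X>0)-\gamma.
\]
\end{lem}

\begin{proof}
Let $G'$ be a standard normal vector in $\IR^M$, independent of $G$. For $\varepsilon>0$, set
\[
Y_\lambda:=\Lambda\,\frac{q_\lambda+\varepsilon}{\sqrt{\alpha_\lambda}}\,
\big(\ip{u_\lambda}G+\varepsilon G'_\lambda\big).
\]
The covariance matrix $\Sigma$ of $Y$ is positive definite. Choose $\Lambda>0$ so large that
all its eigenvalues exceed $1$. Then $\bJ:=\bI-\Sigma^{-1}$ and $\bI-\bJ$ are both positive
definite.

The Gaussian system of this model has the votes
$\xi^\varepsilon_\lambda=\sgn(\ip{u_\lambda}G+\varepsilon G'_\lambda)$, and its variable
$X^\varepsilon$ is the standardisation of
$\sum_\lambda(q_\lambda+\varepsilon)(\ip{u_\lambda}G+\varepsilon G'_\lambda)$. As
$\varepsilon\to0$, these converge to $\xi_\lambda$ and $X$, almost surely and in $L^2$. The
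$\xi_\lambda$ are linearly independent, so the optimal weights $w^\varepsilon$ converge to
$w$. By Fatou's lemma, we can fix $\varepsilon$ so small that $w^\varepsilon$ has positive
entries and
\[
\IP\big(\ip{w^\varepsilon}{\xi^\varepsilon}X^\varepsilon<0\big)\geq\IP(VX<0)-\gamma,\qquad
\IP\big(\ip{w'}{\xi^\varepsilon}X^\varepsilon>0\big)\geq\IP(V'X>0)-\gamma.
\]
The claim follows from Lemma \ref{lem:limit} and the portmanteau theorem for open sets.
\end{proof}

\subsection{The Groups of the Contrarian World}\label{app:groups}

By enlarging the constant in Theorem \ref{thm:example}, we may assume that $M$ exceeds any
given absolute constant. (For the other values of $M$, take $\bJ=\bI/2$ and any positive
$w'$.) Set
\[
\gamma:=7/\sqrt M.
\]
From now on, the positive constants $c,c_1,C_1$ and the constants implied by $O(\cdot)$ are
absolute.

We work in $\IR^4$. Let $e$ and $p$ be orthogonal unit vectors, and let $\Pi$ be the plane
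orthogonal to both. Choose unit vectors $n_1,n_2,n_3\in\Pi$ with
\[
n_1+n_2+n_3=0,
\]
and let $n_i'$ be $n_i$ rotated by $90^\circ$ in $\Pi$. The twelve vectors $\pm n_i,\pm n_i'$
are equally spaced, $30^\circ$ apart.

Each group $\lambda$ will receive a weight $w_\lambda>0$ and two unit vectors in $e^\perp$, a
\emph{base point} $y_\lambda$ and a \emph{direction} $v_\lambda$. Its \emph{radius}
$\rho_\lambda$ is the length of the projection of $y_\lambda$ onto $\Pi$, and we put
$g_\lambda:=\gamma\sqrt{\rho_\lambda}$.

\paragraph{Rivals.} Let $\mathcal R:=\{2^{-k}:k\geq1,\ 2^{-k}\geq\gamma/4\}$. For each triple
$P=(\rho,i,s)\in\mathcal R\times\{1,2,3\}\times\{-1,1\}$, set
\[
\rho_P:=\rho,\qquad g_P:=\gamma\sqrt\rho,\qquad n_P:=n_i,\qquad
x_P:=\sqrt{1-\rho^2}\,p+s\rho\,n_i'.
\]
Note that $n_P\perp x_P$. The pair $P$ consists of two groups with base points $\pm x_P$ and
directions $\pm\sqrt{1-g_P^2}\,x_P+g_Pn_P$. All rivals have the same weight $W$, an absolute
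constant which is fixed in Lemma \ref{lem:fix}. There are $O(\log M)$ pairs.

\paragraph{Contrarian and loyal groups.} For $r\in[\gamma,\pi-\gamma]$, let
\[
m_i(r):=n_i\sin r+p\cos r.
\]
For each $i\in\{1,2,3\}$, there is one contrarian and one loyal family of groups. (Lemma
\ref{lem:fix} will justify the names.) The groups of a family correspond to the intervals
$I_\lambda$ of a partition of $[\gamma,\pi-\gamma]$ such that
\[
\int_{I_\lambda}\frac{\mathrm dr}{\sqrt{\sin r}}\leq\gamma^2.
\]
The integral over $[0,\pi]$ is at most $2\pi$, so no more than $7\gamma^{-2}=M/7$ intervals
are needed per family. We refine the six partitions until there are exactly $M$ groups,
rivals included. Choose points $r_\lambda\in I_\lambda$, all different from each other. For a
group in a family with index $i$, set
\[
v_\lambda:=y_\lambda:=\begin{cases}
m_i(r_\lambda),&\text{if the family is contrarian,}\\
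-m_i(r_\lambda),&\text{if the family is loyal,}\end{cases}
\qquad\omega_\lambda:=\int_{I_\lambda}\frac{\mathrm dr}{\sin^2r}.
\]
Here $\rho_\lambda=\sin r_\lambda\geq\gamma/2$. The length of $I_\lambda$ is at most
$\gamma^2\leq\rho_\lambda$, so $\sin r\leq2\rho_\lambda$ on $I_\lambda$, and hence
\begin{equation}\label{eq:length}
|I_\lambda|\leq2\gamma g_\lambda.
\end{equation}

Contrarian groups receive the weight $\varepsilon\omega_\lambda$ and loyal groups the weight
$\varepsilon^2\omega_\lambda$. We take $\varepsilon>0$ so small that
\begin{itemize}
\item[(W1)] the contrarian and loyal groups have total weight at most $W\gamma^2$;
\item[(W2)] the total weight of the loyal groups is less than the absolute value of every
non-zero sum $\sum\pm w_\lambda$ over the contrarian groups.
\end{itemize}

\paragraph{Separation.} Let $P$ be a pair, let $\lambda$ be any group outside it, and put
$\bar\rho:=\max(\rho_\lambda,\rho_P)$. We claim that
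\begin{equation}\label{eq:sep}
|y_\lambda-x_P|\geq\bar\rho/2\qquad\text{and}\qquad|y_\lambda+x_P|\geq\bar\rho/2.
\end{equation}
Choose $y\in\{y_\lambda,-y_\lambda\}$ with $\ip yp\geq0$. Then
$|y+x_P|\geq\ip{x_P}p\geq\sqrt3/2$. If the projections of $y$ and $x_P$ onto $\Pi$ point in
different directions, they enclose an angle of at least $30^\circ$, and so
$|y-x_P|\geq\bar\rho/2$. Otherwise, $y=x_{P'}$ for a pair $P'$ which differs from $P$ only in
its radius, and $|y-x_P|\geq|\rho_{P'}-\rho_P|\geq\bar\rho/2$. This proves \eqref{eq:sep}.

All radii are at least $\gamma/4$, so
$|v_\lambda-y_\lambda|\leq2g_\lambda\leq4\sqrt\gamma\,\rho_\lambda$. By \eqref{eq:sep}, the
direction of a rival is therefore not parallel to that of any group outside its pair. The two
directions within a pair are not parallel, and neither are those of two groups which are not
rivals, as the $r_\lambda$ are distinct. Thus no two of the $v_\lambda$ are parallel.

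\subsection{Making the Weights Optimal}\label{app:fix}

The weights have been prescribed, and we now solve \eqref{eq:normal} for the correlations
$t_\lambda$. For $t$ in the box $B:=\prod_\lambda[-g_\lambda,g_\lambda]$, put
\[
u_\lambda:=t_\lambda e+\sqrt{1-t_\lambda^2}\,v_\lambda,\qquad
\Phi_\lambda(t):=\sqrt{\frac2\pi}\,\sum_\nu w_\nu\arcsin\ip{u_\lambda}{u_\nu}.
\]
The vectors $e,u_1,\ldots,u_M$ form a Gaussian system, and
\begin{equation}\label{eq:close}
|u_\lambda-y_\lambda|\leq4g_\lambda.
\end{equation}
If $\Phi(t)=t$, then $w$ is the vector of optimal weights of this system.

Write $u_P^\pm$ and $t_P^\pm$ for the data of the rivals with base points $\pm x_P$. The
contribution of the pair $P$ to $\Phi_\lambda$ is $\sqrt{2/\pi}\,WH_{\lambda P}$, where
\[
H_{\lambda P}:=\arcsin\ip{u_\lambda}{u_P^+}+\arcsin\ip{u_\lambda}{u_P^-}.
\]
Let $\kappa(z):=(1-z^2)^{-1/2}$ be the derivative of the arcsine.

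\begin{lem}\label{lem:pair}
Let $t\in B$. If $\lambda$ belongs to the pair $P$, then $H_{\lambda P}=O(g_\lambda)$.
Otherwise,
\[
H_{\lambda P}=K_{\lambda P}+O(\gamma^2),\qquad\text{where}\quad
K_{\lambda P}:=2g_P\,\ip{y_\lambda}{n_P}\,\kappa\big(\ip{y_\lambda}{x_P}\big),
\]
and $|K_{\lambda P}|\leq6g_P\rho_\lambda/\max(\rho_\lambda,\rho_P)$.
\end{lem}

\begin{proof}
If $\lambda$ belongs to $P$, then $H_{\lambda P}=\pi/2+\arcsin\ip{u_P^+}{u_P^-}$. This is the
angle between $u_P^+$ and $-u_P^-$, which is $O(g_P)$ by \eqref{eq:close}.

Now let $\lambda$ lie outside $P$, and put $z:=\ip{y_\lambda}{x_P}$ and
$\bar\rho:=\max(\rho_\lambda,\rho_P)$. One of the two norms in \eqref{eq:sep} is at least
$\sqrt2$, so
\[
\kappa(z)=\frac2{|y_\lambda-x_P|\,|y_\lambda+x_P|}\leq\frac3{\bar\rho}.
\]
Together with $|\ip{y_\lambda}{n_P}|\leq\rho_\lambda$, this gives the bound on
$K_{\lambda P}$.

By the mean value theorem, $H_{\lambda P}=\kappa(\zeta)\ip{u_\lambda}{u_P^++u_P^-}$ for some
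$\zeta$ between $\ip{u_\lambda}{u_P^+}$ and $\ip{u_\lambda}{-u_P^-}$. We have
$g_\lambda,g_P\leq\gamma\sqrt{\bar\rho}$ and $\gamma/\sqrt{\bar\rho}\leq2\sqrt\gamma$. For
$u'\in\{u_P^+,-u_P^-\}$, the inequalities \eqref{eq:sep} and \eqref{eq:close} show that
\[
1\pm\ip{u_\lambda}{u'}=\tfrac12|u_\lambda\pm u'|^2
=(1\pm z)\big(1+O(\gamma/\sqrt{\bar\rho})\big).
\]
The same estimate then holds for $1\pm\zeta$, and so
$\kappa(\zeta)=\kappa(z)(1+O(\gamma/\sqrt{\bar\rho}))$. Next,
$u_P^++u_P^-=2g_Pn_P+(t_P^++t_P^-)e+O(g_P^2)$. Using \eqref{eq:close} and
$|\ip{u_\lambda}e|\leq g_\lambda$, we find
\[
\ip{u_\lambda}{u_P^++u_P^-}=2g_P\ip{y_\lambda}{n_P}+O(\gamma^2\bar\rho).
\]
The first term on the right is $O(\gamma\bar\rho^{3/2})$. We multiply the two expansions and
use $\kappa(z)\leq3/\bar\rho$ to obtain $H_{\lambda P}=K_{\lambda P}+O(\gamma^2)$.
\end{proof}

\begin{lem}\label{lem:fix}
For a suitable absolute constant $W>0$, the map $\Phi$ has a fixed point $t\in B$. It
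satisfies $t_\lambda\leq-c_1g_\lambda$ for all groups in the contrarian families and
$t_\lambda\geq c_1g_\lambda$ for all groups in the loyal families.
\end{lem}

\begin{proof}
Summing two geometric series, we get
\[
\sum_{\rho\in\mathcal R}\frac{\gamma\sqrt\rho\,\rho_\lambda}{\max(\rho_\lambda,\rho)}
=O(g_\lambda).
\]
Also, $g_\lambda\geq\gamma^{3/2}/2$, so $\gamma^2\log M=o(g_\lambda)$ as $M\to\infty$,
uniformly in $\lambda$. Lemma \ref{lem:pair} and (W1) now give
$|\Phi_\lambda(t)|\leq C_1Wg_\lambda$ for all $t\in B$ and all $\lambda$, with $C_1$
independent of $W$. We fix $W:=1/C_1$. Then $\Phi$ maps $B$ continuously into itself, and
Brouwer's theorem provides a fixed point $t$.

If $\lambda$ is not a rival, this fixed point satisfies
\begin{equation}\label{eq:t}
t_\lambda=\sqrt{2/\pi}\;W\sum_PK_{\lambda P}+O(\gamma^2\log M).
\end{equation}
Suppose that $y_\lambda=m_j(r_\lambda)$. Fix $\rho\in\mathcal R$, and put
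$z:=\sqrt{1-\rho^2}\cos r_\lambda$ and $h:=\frac{\sqrt3}2\rho\rho_\lambda$. For the two pairs
$(\rho,j,s)$, we have $\ip{y_\lambda}{n_P}=\rho_\lambda$ and $\ip{y_\lambda}{x_P}=z$. For the
other four pairs of radius $\rho$, we have $\ip{y_\lambda}{n_P}=-\rho_\lambda/2$, and
$\ip{y_\lambda}{x_P}$ takes each of the values $z+h$ and $z-h$ twice. Therefore,
\[
\sum_{P:\,\rho_P=\rho}K_{\lambda P}
=-2\gamma\sqrt\rho\,\rho_\lambda\big[\kappa(z+h)+\kappa(z-h)-2\kappa(z)\big]
\leq-2\gamma\sqrt\rho\,\rho_\lambda\,h^2\kappa''(z)\leq0,
\]
because $\kappa''(z)=(1+2z^2)(1-z^2)^{-5/2}$ is positive and convex on $(-1,1)$.

There is a $\rho\in\mathcal R$ with $\rho_\lambda/2\leq\rho<\rho_\lambda$. For this radius,
$h\geq\frac{\sqrt3}4\rho_\lambda^2$ and $1-z^2\leq\rho^2+\rho_\lambda^2\leq2\rho_\lambda^2$,
so the sum above is at most $-cg_\lambda$. As no radius contributes a positive amount,
$\sum_PK_{\lambda P}\leq-cg_\lambda$. Then \eqref{eq:t} gives $t_\lambda\leq-c_1g_\lambda$
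for large $M$. The statement for loyal groups follows in the same way, since $K_{\lambda P}$
is an odd function of $y_\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}\label{app:end}

We take the Gaussian system given by Lemma \ref{lem:fix}. Its optimal weights are the
positive weights $w_\lambda$ of Section \ref{app:groups}. Let $V_{\mathrm c}$ and
$V_{\mathrm l}$ be the sums of $\omega_\lambda\xi_\lambda$ over the contrarian and the loyal
groups, respectively. Put $Z_0:=\ip pG$ and $Z_i:=\ip{n_i}G$, so that $Z_1+Z_2+Z_3=0$.

\begin{lem}\label{lem:bloc}
On the event
\[
E:=\big\{|X|>4\gamma|G|/c_1\ \text{ and }\ |Z_0|>|G|\tan\gamma\big\},
\]
we have $V_{\mathrm c}X<0$ and $V_{\mathrm l}X>0$.
\end{lem}

\begin{proof}
Replacing $G$ by $-G$ if necessary, we may assume that $X>0$. Let $\lambda$ belong to the
contrarian family with index $i$, and let $r\in I_\lambda$. By Lemma \ref{lem:fix},
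\eqref{eq:length}, and the definition of $E$,
\[
\frac{\ip{u_\lambda}G}{\sqrt{1-t_\lambda^2}}
\leq\ip{m_i(r)}G+|I_\lambda|\,|G|-c_1g_\lambda X
\leq\ip{m_i(r)}G-\frac{c_1}2g_\lambda X.
\]
We have $\ip{m_i(r)}G=(Z_i+Z_0\cot r)\sin r$. So if $\theta>0$ is small enough, depending on
$G$ but not on $\lambda$ or $r$, then
\[
\xi_\lambda\leq\sgn(Z_i-\theta+Z_0\cot r)\qquad\text{for all }r\in I_\lambda.
\]
Since $|Z_i|\leq|G|<|Z_0|\cot\gamma$, we may also assume that
$|Z_i-\theta|<|Z_0|\cot\gamma$ for $i=1,2,3$. We integrate against $\mathrm dr/\sin^2r$, sum
over the family, and substitute $z=\cot r$. The result is
\[
\sum_{\lambda\text{ in the family}}\omega_\lambda\xi_\lambda
\leq\int_{-\cot\gamma}^{\cot\gamma}\sgn(Z_i-\theta+zZ_0)\,\mathrm dz
=\frac{2(Z_i-\theta)}{|Z_0|}.
\]
Adding up the three families gives $V_{\mathrm c}\leq-6\theta/|Z_0|<0$. The same argument,
applied to the vectors $-u_\lambda$ of the loyal groups, gives $-V_{\mathrm l}<0$.
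\end{proof}

The vector $G/|G|$ is uniformly distributed on the unit sphere of $\IR^4$, and its
coordinates have bounded densities. Hence $\IP(E)=1-O(\gamma)$. By \eqref{eq:sheppard}, the
probability that the two rivals of a pair $P$ vote alike is $1/\pi$ times the angle between
$u_P^+$ and $-u_P^-$, which is $O(g_P)$. Since $\sum_Pg_P=O(\gamma)$, the event $E'$ that $E$
occurs and the votes in every pair cancel has probability $1-O(\gamma)$.

On $E'$, we have $V=\varepsilon V_{\mathrm c}+\varepsilon^2V_{\mathrm l}$ with
$V_{\mathrm c}\neq0$, and by (W2) this has the sign of $V_{\mathrm c}$. So Lemma
\ref{lem:bloc} gives
\[
\IP(VX<0)=1-O(\gamma).
\]
Define $w'_\lambda:=\omega_\lambda$ for the loyal groups. Give the other groups positive
weights $w'_\lambda$ whose total is less than the absolute value of every non-zero sum
$\sum\pm\omega_\lambda$ over the loyal groups. Then $V'=\sum_\lambda w'_\lambda\xi_\lambda$
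has the sign of $V_{\mathrm l}$ almost surely on $E$, and so
\[
\IP(V'X>0)=1-O(\gamma).
\]

It remains to write $e$ as a non-negative combination of the $u_\lambda$. The loyal family
with index $i$ contains a group with $r_\lambda<\pi/2$ and a group with $r_\lambda>\pi/2$,
and $-n_i$ is a positive combination of their two directions. Summing over $i$, we obtain six
loyal groups and coefficients $b_\lambda>0$ with $\sum b_\lambda v_\lambda=0$. Consequently,
\[
\sum\frac{b_\lambda}{\sqrt{1-t_\lambda^2}}\,u_\lambda
=\Bigg(\sum\frac{b_\lambda t_\lambda}{\sqrt{1-t_\lambda^2}}\Bigg)e,
\]
and the factor in parentheses is positive by Lemma \ref{lem:fix}.

All assumptions of Lemma \ref{lem:real} are now satisfied, and $w'$ was defined without
reference to the group sizes. As $\gamma=7/\sqrt M$, Theorem \ref{thm:example} follows. \qed

\end{document}
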